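\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=25mm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
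\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Inference for affine stochastic differential equations}\\[2mm]
{\bfseries\Large with arbitrary memory: sharp universal bounds}\\[2mm]
{\bfseries\Large and all limit experiments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the equation
\[
 \dd X(t)=\int_{[0,t]}X(t-s)\,(a_0+\theta_1a_1+\dots+\theta_pa_p)(\dd s)\,\dd t+\dd W(t),
 \qquad t\geq0,
\]
where $a_0,\dots,a_p$ are locally finite signed measures. Nothing is assumed about stability, length of memory or characteristic roots. We show that the expected determinant of the observed information is never smaller than the determinant of the Fisher information. As a consequence, the maximum likelihood estimator attains the Fisher rate uniformly over all such equations, all parameter values and all observation lengths. The largest possible probability that its error exceeds $x$ in the Fisher metric has the exact order $(\sqrt{\log x}/x)^{1/p}$. Moreover, every sequence of these experiments is locally asymptotically quadratic along a subsequence, and we determine all the limits. They are products of a Gaussian shift and countably many explicit critical and explosive factors, and a single equation produces all of them.
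\end{abstract}

\section{Introduction}

Let $(W(t))_{t\in\RR_+}$ be a standard Wiener process, and let $a_0,\dots,a_p$ be signed measures on $\RR_+$ which are finite on bounded sets. Put $a:=(a_1,\dots,a_p)^\top$ and $a_\theta:=a_0+\theta^\top a$. We observe on $[0,T]$ the solution of the affine stochastic delay differential equation
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=\int_{[0,t]}X(t-s)\,a_\theta(\dd s)\,\dd t+\dd W(t), & t\in\RR_+,\\
  X(t)=0, & t\leq0,
 \end{cases}
\end{equation}
where $\theta\in\RR^p$ is unknown. We call $(a_0,\dots,a_p)$ a \emph{model}. Our only assumption is that
\begin{equation}\label{ident}
 \text{the restrictions of $a_1,\dots,a_p$ to $[0,T)$ are linearly independent.}
\end{equation}
Without it $\theta$ is not identifiable. Nonzero initial functions are treated in Proposition \ref{history}.

Gushchin and K\"uchler \cite{GK99} studied $a_\theta=\theta_1\delta_0+\theta_2\delta_1$ and found eleven different cases for the local behaviour of the likelihood as $T\to\infty$. In \cite{GK03} they proved local asymptotic normality (LAN) for general stationary models. Benke and Pap \cite{BP15} considered the uniformly distributed delay $a_\theta(\dd s)=\theta\one_{[0,1]}(s)\,\dd s$. Their model is LAN for $-\pi^2/2<\theta<0$, only locally asymptotically quadratic (LAQ) at the two endpoints, locally asymptotically mixed normal (LAMN) for $\theta>0$, and periodically LAMN for $\theta<-\pi^2/2$. They went on to treat multiples of any measure with bounded support \cite{BP17}, and parameters approaching a critical point \cite{BP21}.

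There is a parallel theory for autoregressions. Lai and Wei \cite{LW} proved consistency of least squares for any fixed roots, and limit theorems for various positions of the roots are given in \cite{CW88,Jeg,LL,PM07}. Finite sample bounds for unstable systems were obtained in \cite{FTM,SR}, with constants depending on the spectral decomposition of the system.

In the nonstationary case these results rest on an expansion along the characteristic roots, and each configuration of the leading roots has its own scaling and its own limit. This leaves two questions. Is there one statement on the accuracy of the maximum likelihood estimator (MLE) which covers all the cases and all the transitions between them? And which limit experiments can occur at all? Root expansions are poorly suited to these questions. Roots merge when the parameter moves, the number of relevant roots may grow with the delay, and for unbounded memory there need not be a characteristic function.

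We answer both questions without using roots. Let $Q_T$ be the observed information and $F_{\theta,T}=\EE_\theta Q_T$ the Fisher information. The basic result (Theorem \ref{info}) is the inequality
\begin{equation}\label{det}
 \EE_\theta\det Q_T\geq\det F_{\theta,T}.
\end{equation}
It implies that the random matrix $Q_T$ is comparable to its mean in all directions simultaneously. For the MLE $\hth_T$ we obtain (Theorem \ref{MLE})
\[
 \sup\PP_\theta\bigl(|F_{\theta,T}^{1/2}(\hth_T-\theta)|>x\bigr)
 \asymp\Bigl(\frac{\sqrt{\log x}}{x}\Bigr)^{1/p},\qquad x\geq2 .
\]
Here the supremum is over all models, all $\theta$ and all $T$, and the implied constants depend only on $p$. We also obtain confidence ellipsoids which are valid in the same generality. Theorem \ref{limits} then lists the limit experiments of all sequences in which the model, $\theta$ and $T$ vary freely.

For $p=1$, \eqref{det} is an identity. For $p\geq2$ it is special to equations driven by a single noise. Indeed, if the regressors are two independent copies of an explosive Ornstein--Uhlenbeck process, then the normalized observed information tends to a matrix of rank one. This degeneracy is known to make least squares inconsistent in vector autoregressions, see Phillips and Magdalinos \cite{PM13}.

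We derive \eqref{det} from Borchardt's identity \cite{Bor} for the permanent of a Cauchy matrix, which Peres and Vir\'ag \cite{PV} used to study zeros of Gaussian power series. To pass to probability bounds we use the inequality of Carbery and Wright \cite{CW01} and the method of mixtures \cite{PKL}. The classification adapts the extraction of profiles from concentration compactness theory, see G\'erard \cite{Ger}. Sevastyanov \cite{Sev} and Nourdin and Poly \cite{NP} showed that a limit of Gaussian quadratic forms is the sum of a normal variable and an independent quadratic form. Theorem \ref{limits} identifies, jointly for score and information, which forms arise from \eqref{SDDE}.

On $[0,T]$, \eqref{SDDE} is an equation with delay at most $T$. Hence it has a unique solution, namely $X(t)=\int_0^tx_\theta(t-s)\,\dd W(s)$ (see, e.g., \cite{BP17}), where the fundamental solution $x_\theta$ is determined by
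\begin{equation}\label{fund}
 x_\theta(t)=1+\int_0^t a_\theta([0,t-s])\,x_\theta(s)\,\dd s,\qquad t\in\RR_+ .
\end{equation}
By the stochastic Fubini theorem, the vector of regressors is
\begin{equation}\label{Y}
 Y(t):=\int_{[0,t]}X(t-s)\,a(\dd s)=\int_0^ty_\theta(t-s)\,\dd W(s),
 \qquad y_\theta(t):=\int_{[0,t]}x_\theta(t-s)\,a(\dd s).
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $I_p$ is the identity matrix, $\lmin$ is the smallest eigenvalue, and $^*$ denotes the conjugate transpose.

\section{Quadratic likelihood ratios and their limits}

We use the terminology of Le Cam and Yang \cite{LY} and Jeganathan \cite{Jeg}. For each $n$, let $\{\PP_{n,h}:h\in\RR^p\}$ be an experiment with
\[
 \log\frac{\dd\PP_{n,h}}{\dd\PP_{n,0}}=h^\top\Delta_n-\frac12h^\top J_nh .
\]
No remainder term will be needed in this paper.

\begin{Def}
The sequence of experiments is LAQ if $(\Delta_n,J_n)\distr(\Delta,J)$ under $\PP_{n,0}$, where
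\begin{equation}\label{LAQ}
 \PP(\lmin(J)>0)=1,\qquad \EE\exp\Bigl\{h^\top\Delta-\frac12h^\top Jh\Bigr\}=1,\quad h\in\RR^p .
\end{equation}
It is LAMN if, in addition, $\Delta$ has conditional law $\cN_p(0,J)$ given $J$. It is LAN if it is LAMN and $J$ is nonrandom.
\end{Def}

Next we introduce the building blocks of the limits. Let $\cH$ be the Hilbert space of functions $g:\RR_+\to\CC^p$ with finite norm $\|g\|$, where
\[
 \|g\|^2:=\int_0^\infty u\,|g(u)|^2\,\dd u,\qquad\text{and put}\qquad
 \Gamma(g):=\Re\int_0^\infty u\,g(u)g(u)^*\,\dd u .
\]

\begin{Def}\label{elementary}
A \emph{type} is a pair $(\KK,\tau)$ with $\KK\in\{\RR,\CC\}$ and $\tau\in\{1,\infty\}$. It is called real or complex according to $\KK$, \emph{critical} if $\tau=1$, and \emph{explosive} if $\tau=\infty$. Put $\kappa:=1$ for real types and $\kappa:=\sqrt2$ for complex types. A \emph{profile} of this type is a $\KK^p$-valued $g\in\cH$ with $g(u)=0$ for $u>\tau$.

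Let $B,B'$ be independent standard $\KK$-valued Wiener processes, with $\EE|B(t)|^2=t$. The \emph{elementary pair} $(\Delta,J)$ of the profile is given by
\begin{gather}
 G(x):=\int_0^\infty g(x+s)\,\dd B(s),\qquad J:=\Re\int_0^\infty G(x)G(x)^*\,\dd x, \label{G}\\
 \Delta:=\begin{cases}
  \kappa\Re\int_0^1G(1-t)\,\dd\overline{B}(t), & \text{if $\tau=1$,}\\[1mm]
  \kappa\Re\int_0^\infty G(x)\,\dd B'(x), & \text{if $\tau=\infty$.}
 \end{cases}\nonumber
\end{gather}
\end{Def}

In the critical case $G(1-t)$ is adapted to $B$, and $\Delta$ is an It\^o integral. In the explosive case $\Delta$ has conditional law $\cN_p(0,J)$ given $B$. In both cases $\EE\Delta=0$ and $\EE\Delta\Delta^\top=\EE J=\Gamma(g)$.

\begin{Def}\label{class}
Let $\cL_p$ be the set of the laws of the sums
\begin{equation}\label{sum}
 (\Delta,J)=(Z,\Sigma)+\sum_j(\Delta_j,J_j)
\end{equation}
with independent terms, where $Z\sim\cN_p(0,\Sigma)$, the $(\Delta_j,J_j)$ are the elementary pairs of an at most countable (possibly empty) list of profiles $g_1,g_2,\dots$, at most one of these profiles is real critical, and $\Sigma+\sum_j\Gamma(g_j)=I_p$.
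\end{Def}

The series of the $\Delta_j$ converges in $L^2$, and that of the $J_j$ in $L^1$. Adding independent pairs corresponds to taking the product of experiments with a common parameter $h$.

\section{Radon--Nikodym derivatives}

Let $\PP_{\theta,T}$ be the law of $(X(t))_{t\in[0,T]}$. The next lemma is the usual Girsanov formula, see Liptser and Shiryaev \cite[Section 7.6.4]{LS}.

\begin{Lem}\label{RN}
The measures $\PP_{\theta,T}$, $\theta\in\RR^p$, are equivalent. If $X$ solves \eqref{SDDE}, then
\[
 \log\frac{\dd\PP_{\theta+v,T}}{\dd\PP_{\theta,T}}(X)=v^\top\int_0^TY(t)\,\dd W(t)-\frac12v^\top Q_Tv,
 \qquad Q_T:=\int_0^TY(t)Y(t)^\top\dd t .
\]
\end{Lem}

By \eqref{Y}, the Fisher information $\EE_\theta Q_T$ equals
\begin{equation}\label{Fisher}
 F_{\theta,T}:=\int_0^T(T-t)\,y_\theta(t)y_\theta(t)^\top\dd t .
\end{equation}
It is invertible. Indeed, \eqref{fund} gives $y_\theta(t)=a([0,t])+\int_0^ta_\theta([0,t-s])y_\theta(s)\,\dd s$. So if $v^\top y_\theta=0$ a.e.\ on $[0,T]$, then $v^\top a=0$ on $[0,T)$, and $v=0$ by \eqref{ident}. Brownian scaling now gives the following.

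\begin{Cor}\label{scaling}
The experiment $\{\PP_{\theta+F_{\theta,T}^{-1/2}h,\,T}:h\in\RR^p\}$ has log-likelihood ratios $h^\top\Delta_{\theta,T}-\frac12h^\top J_{\theta,T}h$, where
\[
 \Delta_{\theta,T}:=F_{\theta,T}^{-1/2}\int_0^TY(t)\,\dd W(t),\qquad
 J_{\theta,T}:=F_{\theta,T}^{-1/2}Q_TF_{\theta,T}^{-1/2}.
\]
This pair has the law of the elementary pair of the real critical profile
\[
 k_{\theta,T}(u):=T\,F_{\theta,T}^{-1/2}\,y_\theta(T(1-u))\one_{[0,1]}(u),
 \qquad\text{and}\qquad\Gamma(k_{\theta,T})=I_p .
\]
\end{Cor}

We call this the \emph{local experiment} of the model at $(\theta,T)$.

\section{Local asymptotics of likelihood ratios}

Below, $\sup$ without a subscript is taken over all models with $p$ parameters, all $\theta\in\RR^p$ and all $T>0$ satisfying \eqref{ident}. The letters $c_p,C_p$ denote positive constants depending only on $p$.

\begin{Thm}\label{info}
We always have $\EE_\theta\det Q_T\geq\det F_{\theta,T}$. Moreover,
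\[
 c_p\,\eps^{1/(2p)}\leq\sup\PP_\theta\bigl(\lmin(J_{\theta,T})\leq\eps\bigr)\leq C_p\,\eps^{1/(2p)},
 \qquad\eps\in(0,1].
\]
\end{Thm}

\begin{Thm}\label{limits}
{\rm(i)} For any sequence of models with $p$ parameters, and any $\theta_n$ and $T_n$, the pairs $(\Delta_{\theta_n,T_n},J_{\theta_n,T_n})$ converge in law along a subsequence to a member of $\cL_p$.

{\rm(ii)} Every member of $\cL_p$ satisfies \eqref{LAQ}. Thus every sequence of local experiments has an LAQ subsequence.

{\rm(iii)} There is one model, in which $a_0=0$ and $a_1,\dots,a_p$ have smooth integrable densities, such that every member of $\cL_p$ is the limit law of $(\Delta_{0,T_n},J_{0,T_n})$ for some sequence $T_n\to\infty$.
\end{Thm}

Part (iii) is analogous to Doeblin's universal laws for sums of independent random variables \cite{Doe}. It shows that neither the subsequences nor any member of $\cL_p$ can be dispensed with, even for a fixed equation and a fixed parameter.

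\begin{Rem}
Other scalings give nothing new. Suppose that LAQ holds with scaling matrices $S_n$. Then the Gaussian quadratic forms $\tr(S_n^\top Q_{T_n}S_n)$ are tight, hence bounded in $L^2$ by the Paley--Zygmund inequality. So $S_n^\top F_{\theta_n,T_n}S_n$ has a positive definite limit, and $F_{\theta_n,T_n}^{1/2}S_n$ has an invertible limit along a subsequence. The limit experiment is therefore a linear reparametrization of one from $\cL_p$.
\end{Rem}

\begin{Cor}\label{criteria}
Consider a sequence as in Theorem \ref{limits}\,{\rm(i)}, and extend $y_{\theta_n}$ by zero to $(-\infty,0)$.

{\rm(i)} The local experiments are LAN if and only if
\[
 \sup_{L>0,\ \omega\in\RR}\ \Bigl|F_{\theta_n,T_n}^{-1/2}\int_{T_n-2L}^{T_n-L}\ee^{\ii\omega t}y_{\theta_n}(t)\,\dd t\Bigr|\to0 .
\]

{\rm(ii)} If $\tr(F_{\theta_n,T_n}^{-1}F_{\theta_n,\rho T_n})\to0$ for all $\rho\in(0,1)$, then every LAQ subsequence is LAMN.
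\end{Cor}

\begin{Rem}
For zero initial function, the five cases of Benke and Pap \cite{BP15} each have one term in \eqref{sum}. For $-\pi^2/2<\theta<0$ it is the normal term. For $\theta=0$ and $\theta=-\pi^2/2$ it comes from a critical profile which is constant on $[0,1]$, real and complex respectively. In the other two cases it comes from a real explosive profile proportional to $\ee^{-vu}\cos(wu-\varphi)$, where $v\pm\ii w$ are the rightmost roots. When $w\neq0$, the phase $\varphi$ rotates with $T$, and this is periodic LAMN.
\end{Rem}

Infinite products already appear for a single long delay. It is well known that equations with long delay resemble spatially extended systems \cite{GP,Koz}. In the next result the limit is the experiment of the coefficient $h$ in the stochastic heat equation $\partial_tv=\frac12\partial_x^2v+hv+\dot\cW$, and the scaling is $T^{-2/3}$.

\begin{Pro}\label{heat}
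Consider $\dd X(t)=(-X(t)+\theta X(t-r))\,\dd t+\dd W(t)$ with $\theta=1$ and $T=r^3$. As $r\to\infty$,
\[
 \Bigl(r^{-2}\int_0^TY\,\dd W,\ r^{-4}Q_T\Bigr)\distr
 \Bigl(\int_0^1\!\!\int_{\RR/\ZZ}v\,\dd\cW,\ \int_0^1\!\!\int_{\RR/\ZZ}v^2\,\dd x\,\dd t\Bigr),
\]
where $\dot\cW$ is space-time white noise on the circle $\RR/\ZZ$, and $\partial_tv=\frac12\partial_x^2v+\dot\cW$, $v(0,\cdot)=0$.
\end{Pro}

\section{Maximum likelihood estimates}

By Theorem \ref{info}, $Q_T$ is almost surely invertible. So the MLE exists and equals
\[
 \hth_T=Q_T^{-1}\int_0^TY(t)\Bigl(\dd X(t)-\int_{[0,t]}X(t-s)\,a_0(\dd s)\,\dd t\Bigr).
\]
Substituting \eqref{SDDE}, we get
\begin{equation}\label{error}
 F_{\theta,T}^{1/2}(\hth_T-\theta)=J_{\theta,T}^{-1}\Delta_{\theta,T},\qquad
 (\hth_T-\theta)^\top Q_T(\hth_T-\theta)=\Delta_{\theta,T}^\top J_{\theta,T}^{-1}\Delta_{\theta,T}.
\end{equation}

\begin{Thm}\label{MLE}
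{\rm(i)} For all $x\geq2$,
\[
 c_p\Bigl(\frac{\sqrt{\log x}}{x}\Bigr)^{1/p}
 \leq\sup\PP_\theta\bigl(|F_{\theta,T}^{1/2}(\hth_T-\theta)|>x\bigr)
 \leq C_p\Bigl(\frac{\sqrt{\log x}}{x}\Bigr)^{1/p}.
\]

{\rm(ii)} There is an absolute constant $C$ such that, for all $\alpha\in(0,1)$,
\[
 \sup\PP_\theta\bigl((\hth_T-\theta)^\top Q_T(\hth_T-\theta)>Cp^2\log(2p/\alpha)\bigr)\leq\alpha .
\]

{\rm(iii)} The possible limit laws of $F_{\theta_n,T_n}^{1/2}(\hth_{T_n}-\theta_n)$ are exactly the laws of $J^{-1}\Delta$, where the law of $(\Delta,J)$ belongs to $\cL_p$.
\end{Thm}

Part (ii) gives a confidence ellipsoid whose critical value depends only on $p$ and $\alpha$. By Theorem \ref{info}, its diameter in the Fisher metric is bounded in probability, again uniformly.

No estimator has a better rate. If $|F_{\theta,T}^{1/2}(\theta'-\theta)|=1$, then the Kullback--Leibler divergence of $\PP_{\theta,T}$ from $\PP_{\theta',T}$ is $\frac12$. By Pinsker's inequality, any estimator errs by at least $\frac12$ in this metric with probability at least $\frac14$, under one of $\theta$ and $\theta'$.

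Finally we allow a nonzero initial function. The next statement covers every continuous initial function when the delay is bounded.

\begin{Pro}\label{history}
Fix a model with finite measures which satisfies \eqref{ident} for $T=T_0$, and a compact set $\Theta\subset\RR^p$. Let $X=X_0$ on $(-\infty,0]$, where $X_0$ is deterministic, continuous, bounded and square integrable, and let the integrals of $X(t-s)$ extend over $s\in\RR_+$. Keep the definition \eqref{Fisher} of $F_{\theta,T}$.

{\rm(i)} Inequality \eqref{det} and the upper bounds in Theorems \ref{info} and \ref{MLE} hold for all $\theta\in\Theta$ and $T\geq T_0$, with constants depending on the model, $X_0$, $\Theta$ and $T_0$.

{\rm(ii)} If $\theta_n\in\Theta$ and $T_n\to\infty$, then the local experiments have an LAQ subsequence. Its limit is as in Definition \ref{class}, except that in the explosive pairs $\dd B(s)$ in \eqref{G} is replaced by $\dd B(s)+\gamma_j(s)\,\dd s$, with deterministic $\gamma_j\in L^2(\RR_+)$.
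\end{Pro}

\section{Proofs}

We write $W(f):=\int f\,\dd W$, and $\cI_m$ for the $m$-fold Wiener--It\^o integral. The following facts can be found in Janson \cite{Jan}. The projection of $\prod_{i\leq m}W(f_i)$ on the $m$-th chaos is $\cI_m(f_1\otimes\dots\otimes f_m)$, and
\begin{equation}\label{per}
 \EE\bigl[\cI_m(f_1\otimes\dots\otimes f_m)\,\cI_m(f_1'\otimes\dots\otimes f_m')\bigr]=\per\Bigl[\int f_if_j'\Bigr]_{i,j\leq m},
\end{equation}
where $\per$ is the permanent. In particular, $\cI_2(f\otimes f')=W(f)W(f')-\int ff'$. If $\Xi$ is a centred Gaussian element of a Hilbert space with $\EE\|\Xi\|^2\leq\frac12$, then diagonalizing its covariance gives
\begin{equation}\label{exp}
 \EE\exp\{\|\Xi\|^2/2\}\leq\sqrt2 .
\end{equation}

Borchardt's identity \cite{Bor} states that, for positive $\lambda_1,\dots,\lambda_p,\mu_1,\dots,\mu_p$,
\begin{equation}\label{Borchardt}
 \det\Bigl[\frac1{\lambda_i+\mu_j}\Bigr]\per\Bigl[\frac1{\lambda_i+\mu_j}\Bigr]=\det\Bigl[\frac1{(\lambda_i+\mu_j)^2}\Bigr].
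\end{equation}
The Carbery--Wright inequality \cite[Theorem 8]{CW01} provides an absolute constant $C$ such that, for every Gaussian measure $\nu$ on $\RR^n$ and every polynomial $P$ of degree at most $d$ with $\int|P|\,\dd\nu>0$,
\begin{equation}\label{CarWri}
 \nu\Bigl(|P|\leq\delta\int|P|\,\dd\nu\Bigr)\leq Cd\,\delta^{1/d},\qquad\delta>0 .
\end{equation}

\begin{Lem}\label{detlemma}
Let $k\in\cH$ be real and $m\in L^2(\RR_+,\RR^p)$. Put
\[
 G(x):=m(x)+\int_0^\infty k(x+s)\,\dd W(s),\qquad J:=\int_0^\infty G(x)G(x)^\top\dd x .
\]
Then $\EE\det J\geq\det\Gamma(k)$.
\end{Lem}

\noindent{\bf Proof.}
By the Cauchy--Binet formula for integrals,
\[
 \det J=\frac1{p!}\int_{\RR_+^p}\bigl(\det[G_i(x_j)]\bigr)^2\,\dd x .
\]
For fixed $x$, the projection of $\det[G_i(x_j)]$ on the $p$-th chaos does not involve $m$. It equals
\[
 \Phi_k(x):=\sum_\pi\operatorname{sgn}(\pi)\,\cI_p\bigl(k_1(x_{\pi(1)}+\cdot)\otimes\dots\otimes k_p(x_{\pi(p)}+\cdot)\bigr),
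\]
where $\pi$ runs over the permutations. Hence $\EE\det J\geq\frac1{p!}\int\EE\Phi_k(x)^2\,\dd x$. It suffices to show that, for all real $k,k'\in\cH$,
\begin{equation}\label{isometry}
 \frac1{p!}\int_{\RR_+^p}\EE[\Phi_k(x)\Phi_{k'}(x)]\,\dd x=\det\Bigl[\int_0^\infty u\,k_i(u)k_j'(u)\,\dd u\Bigr].
\end{equation}
Both sides are linear in each of the $2p$ functions $k_i,k_j'\in L^2(\RR_+,u\,\dd u)$. They are also continuous, because $\EE\cI_p(f)^2\leq p!\,\|f\|_{L^2}^2$ and $\iint k_i(x+s)^2\,\dd s\,\dd x=\int u\,k_i(u)^2\,\dd u$. The functions $\ee^{-\lambda u}$, $\lambda>0$, span a dense subspace, by uniqueness of the Laplace transform. So we may take $k_i(u)=\ee^{-\lambda_iu}$ and $k_j'(u)=\ee^{-\mu_ju}$. In this case
\[
 \Phi_k(x)=\det[\ee^{-\lambda_ix_j}]\;\cI_p(k_1\otimes\dots\otimes k_p).
\]
By the Cauchy--Binet formula and \eqref{per}, the left side of \eqref{isometry} is the left side of \eqref{Borchardt}. The right sides agree too, since $\int_0^\infty u\,\ee^{-(\lambda+\mu)u}\,\dd u=(\lambda+\mu)^{-2}$.
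\proofend

\begin{Lem}\label{upper}
In Lemma \ref{detlemma}, suppose that $\Gamma(k)=I_p$ and $p+\|m\|_{L^2}^2\leq M$. Let $\Delta$ be a random vector with $\EE\exp\{h^\top\Delta-\frac12h^\top Jh\}\leq1$ for all $h\in\RR^p$. Then, for $\eps>0$, $\alpha\in(0,1)$ and $x\geq2$,
\begin{gather}
 \PP(\lmin(J)\leq\eps)\leq C_{p,M}\,\eps^{1/(2p)},\label{u1}\\
 \PP\bigl(\Delta^\top J^{-1}\Delta>Cp^2\log(2M/\alpha)\bigr)\leq\alpha,\label{u2}\\
 \PP(|J^{-1}\Delta|>x)\leq C_{p,M}\bigl(\sqrt{\log x}/x\bigr)^{1/p},\label{u3}
\end{gather}
where $C$ is an absolute constant and $C_{p,M}$ depends only on $p$ and $M$.
\end{Lem}

\noindent{\bf Proof.}
We first prove \eqref{u1} together with
\begin{equation}\label{u0}
 \PP(\det J\leq\delta)\leq Cp\,\delta^{1/(2p)},\qquad\delta>0 .
\end{equation}
Let $(e_i)$ be an orthonormal basis of $L^2(\RR_+)$. The conditional expectations of $G$ given $W(e_1),\dots,W(e_n)$ converge to $G$ in every $L^q(\Omega;L^2)$, $q<\infty$. By Lemma \ref{detlemma}, we may therefore assume for these two bounds that $G$ is an affine function of finitely many independent standard normal variables, with $\EE\det J\geq\frac12$ and $\EE\tr J\leq M$. Then $\det J$ is a polynomial of degree at most $2p$, and \eqref{CarWri} gives \eqref{u0}.

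Put $S:=\tr J=\|G\|_{L^2}^2\leq2\|m\|_{L^2}^2+2\|G-m\|_{L^2}^2$. By \eqref{exp}, $\EE\ee^{S/(8M)}\leq\ee^{1/4}\sqrt2<2$. The probability measure $\nu$ with $\PP$-density proportional to $\ee^{S/(8M)}$ is again Gaussian. Its density is at least $\frac12\ee^{S/(8M)}$, so $\int\det J\,\dd\nu\geq\frac14$. Since $\det J\leq\lmin(J)S^{p-1}$, applying \eqref{CarWri} to $\nu$ gives
\[
 \PP(\lmin(J)\leq\eps)\leq\sum_{\ell\geq1}2\ee^{-(\ell-1)/(8M)}\,\nu(\det J\leq\eps\ell^{p-1})\leq C_{p,M}\,\eps^{1/(2p)},
\]
where we have split according to $\ell-1\leq S<\ell$.

Now return to the original $G$. Let $w:=C_1M/\alpha$, with a large absolute constant $C_1$, and $\eps:=w^{-3p}$. By \eqref{u0} and Markov's inequality, $\det J\geq w^{-2p}$ and $\tr J\leq w$ with probability at least $1-2\alpha/3$. On this event $\lmin(J)\geq\eps$. Integrating the hypothesis on $\Delta$ over $h\sim\cN_p(0,\eps^{-1}I_p)$ gives
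\[
 \EE\Bigl[\det(I_p+J/\eps)^{-1/2}\exp\Bigl\{\frac12\Delta^\top(J+\eps I_p)^{-1}\Delta\Bigr\}\Bigr]\leq1 .
\]
Hence, with probability at least $1-\alpha$,
\[
 \Delta^\top J^{-1}\Delta\leq2\Delta^\top(J+\eps I_p)^{-1}\Delta\leq4\log(3/\alpha)+2p\log(1+w^{3p+1}).
\]
This proves \eqref{u2}. Finally, $|J^{-1}\Delta|^2\leq\Delta^\top J^{-1}\Delta/\lmin(J)$. So \eqref{u3} follows from \eqref{u2} with $\alpha=1/x$ and \eqref{u1} with $\eps=Cp^2\log(2Mx)/x^2$.
\proofend

The next lemma shows that an explosive mode of multiplicity $p$ attains these bounds. The relevant event is that the leading random amplitude is unusually small. For $p=1$, compare the large deviation results of Bercu, Coutin and Savy \cite{BCS}.

\begin{Lem}\label{lower}
Let $a_0=0$, $a_i([0,t])=t^{i-1}\ee^t$ for $i=1,\dots,p$, and $\theta=0$. Put $\eps:=\sqrt T\ee^{-T}$. For all large $T$,
\[
 \PP\bigl(\lmin(J_{0,T})\leq C_p\eps^2,\ |J_{0,T}^{-1}\Delta_{0,T}|\geq c_p\ee^T\bigr)\geq c_p\,\eps^{1/p}.
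\]
\end{Lem}

\noindent{\bf Proof.}
In this proof $c,C$ depend only on $p$. We have $x_0\equiv1$, so $y_0$ has components $t^{i-1}\ee^t$. The two quantities in the statement do not change when $y_0$ is multiplied by an invertible matrix. Hence we may replace $y_0(t)$ by $g(T-t)$, where $g_i(u):=u^{i-1}\ee^{-u}/(i-1)!$. The Fisher information becomes $\int_0^Tu\,g(u)g(u)^\top\dd u$, which has a positive definite limit. So it is enough to treat the unnormalized pair $\Delta:=\int_0^TY\,\dd W$, $J:=\int_0^TYY^\top\dd t$.

Put $\zeta:=\int_0^\infty g(s)\,\dd W(s)$ and $\eta:=\int_0^Tg(T-t)\,\dd W(t)$. Let $L$ be the lower triangular matrix with entries $L_{il}=\zeta_{i-l+1}$, $l\leq i$. From $g_i(x+s)=\sum_{l\leq i}g_{i-l+1}(s)g_l(x)$ and the product formula for $\cI_2$, we get
\begin{equation}\label{split}
 Y(t)=Lg(T-t)-R(t),\qquad\Delta=L\eta-Tg(T)-S .
\end{equation}
Here $R(t):=\int_t^\infty g(T-t+s)\,\dd W(s)$, and $S$ is the double integral of $g(T-t+s)\one_{\{0<t<T,\,s>t\}}$. Thus
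\[
 \EE S_i^2=\EE\|R_i\|_{L^2[0,T]}^2=T\int_T^\infty g_i(u)^2\,\dd u\leq C\eps^2T^{2(i-1)}.
\]

Let $\delta:=\eps^{1/p}$ and $A:=\{|\zeta_1|\leq\delta,\ \zeta_2,\dots,\zeta_p\in[1,2]\}$. The law of $\zeta$ is a fixed nondegenerate normal law, so $\PP(A)\geq c\delta$. If $\Xi$ is one of $S_i^2$, $\|R_i\|_{L^2[0,T]}^2$, $|\eta|^2$, then $\EE(\Xi\mid\zeta=z)$ is a nonnegative polynomial in $z$ of degree at most $4$. All norms on the space of such polynomials are equivalent, so $\EE(\Xi\mid\zeta)\leq C\EE\Xi$ on $A$. By Markov's inequality, there is an event $A'\subset A$ with $\PP(A')\geq\PP(A)/2$ on which
\[
 |\eta|\leq C,\qquad|S_i|+\|R_i\|_{L^2[0,T]}\leq C\eps T^{i-1},\quad i=1,\dots,p .
\]
From now on we work on $A'$. There $|\Delta|\leq C$.

Let $L'$ be $L$ without its first row and last column (an empty matrix if $p=1$). When $\zeta_1=0$, it is triangular with diagonal $\zeta_2$. So for large $T$ it has a bounded inverse. Choose $v\in\RR^p$ with $v_1=1$ such that the first $p-1$ entries of $v^\top L$ vanish. Then $|v_i|\leq C\delta$ for $i\geq2$. Replacing the first row of $L$ by $v^\top L$ does not change $\det L=\zeta_1^p$, whence $|v^\top L|=|\zeta_1|^p/|\det L'|\leq C\eps$. Since $\delta T^{p-1}\to0$, \eqref{split} yields
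\[
 v^\top Jv\leq C\eps^2,\qquad v^\top\Delta=-T\ee^{-T}(1+o(1))+O(\eps)=-\sqrt T\,\eps\,(1+o(1)).
\]
In particular, $\lmin(J)\leq C\eps^2$.

Let $\tilde v$ minimize $\tilde v^\top J\tilde v$ subject to $\tilde v_1=1$. Then $J\tilde v=(\tilde v^\top J\tilde v,0,\dots,0)^\top$, and
\[
 \tilde v^\top J\tilde v+(v-\tilde v)^\top J(v-\tilde v)=v^\top Jv\leq C\eps^2 .
\]
If $w\in\RR^p$ has $w_1=0$, then $|w^\top L|\geq c|w|$, and so $w^\top Jw\geq c|w|^2$ by \eqref{split}. Therefore $|v-\tilde v|\leq C\eps$, and $|\tilde v^\top\Delta|\geq\sqrt T\eps/2$ for large $T$. Consequently,
\[
 |(J^{-1}\Delta)_1|=\frac{|\tilde v^\top\Delta|}{\tilde v^\top J\tilde v}\geq\frac{c\sqrt T}{\eps}=c\,\ee^T,
\]
as required.
\proofend

We turn to the tools for Theorem \ref{limits}. For $k\in\cH$ put
\[
 H_k(x,s):=k(x+s),\quad x,s>0,\qquad
 \beta(k):=\sup_{L>0,\ \omega\in\RR}\Bigl|\int_L^{2L}\ee^{\ii\omega u}k(u)\,\dd u\Bigr| .
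\]
Then $\|H_k\|_{L^2}=\|k\|$ and $\beta(k)\leq\|k\|$. We identify kernels with integral operators. For a vector of kernels, $\|\cdot\|_\op$ is the largest operator norm of a component. The following estimate is an elementary substitute for Peller's Schatten class criteria for Hankel operators \cite{Pel}.

\begin{Lem}\label{Hankel}
For every $k\in\cH$ and every integer $m\geq1$, we have $\|H_k\|_\op\leq m\beta(k)+2^{1-m/2}\|k\|$.
\end{Lem}

\noindent{\bf Proof.}
We may take $p=1$. For $\ell\in\ZZ$ put $k_\ell:=k\one_{[2^\ell,2^{\ell+1})}$ and $E_\ell:=[2^{\ell+1-m},2^{\ell+1})$. By Plancherel's theorem, $\|H_{k_\ell}\|_\op\leq\beta(k)$. Each point of $(0,\infty)$ lies in $m$ of the sets $E_\ell$. So, by the Cauchy--Schwarz inequality, the kernel $\sum_\ell H_{k_\ell}\one_{E_\ell\times E_\ell}$ has operator norm at most $m\beta(k)$. The rest of $H_k$ is $\sum_\ell k_\ell(x+s)\one_{\{\min(x,s)<2^{\ell+1-m}\}}$. Its terms have disjoint supports, so its squared $L^2$ norm is at most $\sum_\ell2^{\ell+2-m}\int|k_\ell|^2\leq2^{2-m}\|k\|^2$.
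\proofend

For $z=(\sigma,\omega)$ with $\sigma>0$ and $\omega\in\RR$, define a unitary operator on $\cH$ by
\[
 D_zg(u):=\sigma\ee^{\ii\omega(1-u)}g(\sigma u).
\]
With $\bar z:=(\sigma,-\omega)$, we have $\overline{D_zg}=D_{\bar z}\bar g$. A \emph{frame} of type $(\KK,\tau)$ is a sequence $z_n=(\sigma_n,\omega_n)$ with $\omega_n\geq0$ such that
\[
 \sigma_n\equiv1\ \text{ if }\tau=1,\quad\sigma_n\to\infty\ \text{ if }\tau=\infty,\qquad
 \omega_n\equiv0\ \text{ if }\KK=\RR,\quad\omega_n/\sigma_n\to\infty\ \text{ if }\KK=\CC .
\]
Frames will play the part of the characteristic roots. Two sequences $(z_n)$, $(z_n')$ with nonnegative frequencies are called \emph{separated} if
\[
 d_n:=|\log(\sigma_n/\sigma_n')|+|\omega_n-\omega_n'|/\sigma_n\to\infty .
\]
Equivalently, the hyperbolic distance between $\sigma_n+\ii\omega_n$ and $\sigma_n'+\ii\omega_n'$ tends to infinity. Testing on continuous functions with compact support in $(0,\infty)$ and using the Riemann--Lebesgue lemma, we obtain two facts.
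\begin{itemize}
\item[(F1)] For separated sequences, $D_{z_n}^{-1}D_{z_n'}\to0$ and $D_{z_n}^{-1}D_{\bar z_n'}\to0$ weakly. For a complex frame, $D_{z_n}^{-1}D_{\bar z_n}\to0$ weakly.
\item[(F2)] If $(d_n)$ is bounded, then along a subsequence $D_{z_n}^{-1}D_{z_n'}$ and its inverse converge strongly to unitary operators.
\end{itemize}
Given pairwise separated frames $(z_{j,n})_n$ and profiles $g_j$ of the same types, put
\[
 D_{j,n}:=D_{z_{j,n}},\qquad g_{j,n}:=\kappa_j\Re(D_{j,n}g_j).
\]
By (F1), $D_{j,n}^{-1}g_{j,n}\to g_j/\kappa_j$ weakly, and $\int u\,g_{j,n}g_{l,n}^\top\,\dd u$ tends to $\Gamma(g_j)$ if $l=j$ and to $0$ otherwise.

We say that real functions $k_n\in\cH$ vanishing on $(1,\infty)$ \emph{decompose} into $\Sigma$ and $(g_j)$ if $\sum_j\|g_j\|^2<\infty$ and there are such frames and real $q_n\in\cH$ with
\begin{equation}\label{decomp}
 \beta(q_n)\to0,\qquad\Gamma(q_n)\to\Sigma,\qquad
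 \lim_{N\to\infty}\limsup_{n\to\infty}\Bigl\|k_n-q_n-\sum_{j\leq N}g_{j,n}\Bigr\|=0 .
\end{equation}
There is only one real critical frame, so at most one $g_j$ is real critical.

\begin{Lem}\label{extraction}
Let $k_n\in\cH$ be real, vanish on $(1,\infty)$ and satisfy $\Gamma(k_n)=I_p$. Then a subsequence decomposes into some $\Sigma$ and $(g_j)$ with $\Sigma+\sum_j\Gamma(g_j)=I_p$. Moreover, $D_{j,n}^{-1}k_n\to g_j/\kappa_j$ weakly.
\end{Lem}

\noindent{\bf Proof.}
Put $q_n^N:=k_n-\sum_{j\leq N}g_{j,n}$. We choose the frames and profiles one by one, passing to a subsequence at each step, in such a way that
\begin{equation}\label{weak}
 D_{j,n}^{-1}q_n^N\to0\quad\text{weakly},\qquad j\leq N .
\end{equation}
Suppose that $N\geq0$ steps have been made, and let $\beta_N:=\limsup_n\beta(q_n^N)$. If $\beta_N=0$, we stop.

Otherwise, note that for real $q$ we have $\beta(q)=\sup_z|\int_1^2D_z^{-1}q(u)\,\dd u|$, the supremum being over $\sigma>0$ and $\omega\geq0$. So along a subsequence there are $z_n$ such that $D_{z_n}^{-1}q_n^N$ has a weak limit $g$ with $\|g\|\geq|\int_1^2g|=\beta_N$. By \eqref{weak} and (F2), $(z_n)$ is separated from all the earlier frames. By (F1), $g$ is then also the weak limit of $D_{z_n}^{-1}k_n$. These functions vanish on $(\sigma_n,\infty)$, so $\liminf\sigma_n\geq1$.

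Pass to a subsequence along which each of $\sigma_n$ and $\omega_n/\sigma_n$ is bounded or tends to infinity. Replace $\sigma_n$ by $1$ if it is bounded, and replace $\omega_n$ by $0$ if $\omega_n/\sigma_n$ is bounded. This preserves separation. By (F2), along a further subsequence it changes $g$ only by a unitary map. Now $(z_n)$ is a frame, and $g$, being the weak limit of $D_{z_n}^{-1}k_n$, is a profile of its type. Put $z_{N+1,n}:=z_n$ and $g_{N+1}:=\kappa_{N+1}g$. Then \eqref{weak} holds for $N+1$ by (F1), and $\|g_{N+1}\|\geq\beta_N$.

By \eqref{weak} and (F1), the cross terms in $\Gamma(q_n^N+\sum_{j\leq N}g_{j,n})$ vanish in the limit. Hence
\[
 \Gamma(q_n^N)\to I_p-\sum_{j\leq N}\Gamma(g_j),\qquad
 \|q_n^N-q_n^{N'}\|^2\to\sum_{N<j\leq N'}\|g_j\|^2\quad\text{for $N<N'$.}
\]
In particular $\sum_j\|g_j\|^2\leq p$. If the construction stops after $N$ steps, take $q_n:=q_n^N$. Otherwise $\beta_N\to0$. We then pass to the diagonal subsequence and take $q_n:=q_n^{N_n}$. The last display gives \eqref{decomp} if $N_n\to\infty$ slowly enough.
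\proofend

\begin{Lem}\label{convergence}
If $(k_n)$ decomposes into $\Sigma$ and $(g_j)$, then the elementary pairs of the real critical profiles $k_n$ converge in law to the sum \eqref{sum}.
\end{Lem}

\noindent{\bf Proof.}
Extend $W$ to a two-sided Wiener process. For $K\in L^2(\RR^2,\RR^p)$ put
\[
 Y_K(t):=\int K(t,s)\,\dd W(s),\qquad\Psi(K):=\Bigl(\cI_2(K),\ \int Y_K(t)Y_K(t)^\top\dd t\Bigr).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cont}
 \EE|\Psi(K)-\Psi(K')|\leq\bigl(\sqrt2+\|K\|_{L^2}+\|K'\|_{L^2}\bigr)\|K-K'\|_{L^2}.
\end{equation}
For $k\in\cH$ let $K_k(t,s):=k(1-t+s)\one_{\{t<1,\,s>0\}}$, which is a reflected copy of $H_k$. If $k$ is real and vanishes on $(1,\infty)$, then $K_k$ is supported in $\{0\leq s\leq t\leq1\}$, and $\Psi(K_k)$ is the elementary pair of $k$.

\emph{Step 1: reduction to finite rank.} Define isometries from $L^2(\RR_+)$ into $L^2(\RR)$ by
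\[
 U_zf(s):=\sqrt\sigma\,\ee^{-\ii\omega s}f(\sigma s)\one_{\{s>0\}},\qquad
 V_zf(t):=\sqrt\sigma\,\ee^{\ii\omega t}f(\sigma(1-t))\one_{\{t<1\}},
\]
and write $U_{j,n},V_{j,n}$ when $z=z_{j,n}$. Then $K_{D_zg}=(V_z\otimes U_z)H_g$. Take a real orthonormal basis $(e_l)$ of $L^2(\RR_+)$ consisting of continuous functions with compact support, and expand $H_{g_j}=\sum_{l,m}c_{jlm}\,e_l\otimes e_m$. For fixed $N$ and $M$ put
\[
 E_n:=\sum_{j\leq N}\kappa_j\Re\sum_{l,m\leq M}c_{jlm}\,V_{j,n}e_l\otimes U_{j,n}e_m,\qquad R_n:=K_{q_n}.
\]
By \eqref{decomp}, $\limsup_n\|K_{k_n}-E_n-R_n\|_{L^2}\to0$ as first $M\to\infty$ and then $N\to\infty$. In view of \eqref{cont}, it suffices to find the limit law of $\Psi(E_n+R_n)$ and then to let $M$ and $N$ tend to infinity.

\emph{Step 2: decoupling.} By Lemma \ref{Hankel}, $\|R_n\|_\op\to0$. Let $\Pi_n$ be the orthogonal projection onto the span of the real and imaginary parts of $U_{j,n}e_l$ and $V_{j,n}e_l$, $j\leq N$, $l\leq M$. Its rank is bounded, so $R_n':=(1-\Pi_n)R_n(1-\Pi_n)$ satisfies $\|R_n-R_n'\|_{L^2}\to0$. The components of $Y_{E_n}$ lie in the range of $\Pi_n$, and those of $Y_{R_n'}$ in its kernel. Hence $\Psi(E_n+R_n')=\Psi(E_n)+\Psi(R_n')$. The two terms depend on orthogonal parts of the noise, so they are independent. It remains to find the limits of $\Psi(R_n)$ and $\Psi(E_n)$ separately.

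\emph{Step 3: the normal term.} Fix $h\in\RR^p$ and let $R:=h^\top R_n$. The variable $\int Y_R^2\,\dd t$ has mean $h^\top\Gamma(q_n)h\to h^\top\Sigma h$, and its variance is at most $2\|R\|_\op^2\|R\|_{L^2}^2\to0$. Further, $\cI_2(R)=\sum_i\lambda_i(\chi_i^2-1)$ with independent standard normal $\chi_i$, where $\max_i|\lambda_i|\leq\|R\|_\op\to0$. Its variance is
\[
 \|R\|_{L^2}^2+\iint R(t,s)R(s,t)\,\dd s\,\dd t .
\]
We have $\|g_{j,n}\one_{(1,\infty)}\|\to0$ for each $j$, so $\|q_n\one_{(1,\infty)}\|\to0$ by \eqref{decomp}. Thus the part of $R$ on $\{s>t\}$ tends to zero in $L^2$, and so the double integral tends to zero. By Lyapunov's central limit theorem and the Cram\'er--Wold device, $\Psi(R_n)\distr(Z,\Sigma)$.

\emph{Step 4: the profiles.} Let $B_j,B_j'$ be independent two-sided $\KK_j$-valued Wiener processes. Put
\[
 \xi_j(f):=\int_0^\infty f\,\dd B_j,\qquad
 \eta_j(f):=\begin{cases}\int_{-\infty}^1f(1-t)\,\dd\overline{B}_j(t),&\text{if $\tau_j=1$,}\\[1mm]
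 \int_0^\infty f\,\dd B_j',&\text{if $\tau_j=\infty$.}\end{cases}
\]
We claim that the Gaussian variables $\xi_{j,n}(e_l):=W(U_{j,n}e_l)$ and $\eta_{j,n}(e_l):=W(V_{j,n}e_l)$ converge jointly in law to $\xi_j(e_l)$ and $\eta_j(e_l)$.

Each second moment is the integral of a product of two of the functions $U_{j,n}e_l$, $V_{j,n}e_l$ or their conjugates. It tends to zero if the ratio of the two scales tends to $0$ or $\infty$. It is eventually zero if one factor is a $U$, the other is a $V$, and both frames are explosive, since the supports shrink to $0$ and to $1$. In the remaining cases it tends to zero by the Riemann--Lebesgue lemma, unless the two factors belong to the same frame and their frequencies cancel. The surviving moments are
\[
 \EE\xi_{j,n}(e_l)\overline{\xi_{j,n}(e_m)}=\EE\eta_{j,n}(e_l)\overline{\eta_{j,n}(e_m)}=\one_{\{l=m\}},
\]
and, for critical frames, $\EE\eta_{j,n}(e_l)\xi_{j,n}(e_m)=\int_0^1e_l(1-t)e_m(t)\,\dd t$. They agree with those of $\xi_j,\eta_j$, which proves the claim.

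Put $G_{jl,n}:=\sum_{m\leq M}c_{jlm}\xi_{j,n}(e_m)$. Then $Y_{E_n}=\sum_{j,l}\kappa_j\Re(G_{jl,n}V_{j,n}e_l)$. The same orthogonality relations show that $\Psi(E_n)$ equals, up to $o_\PP(1)$,
\[
 \sum_{j\leq N}\Bigl(\kappa_j\Re\sum_{l,m\leq M}c_{jlm}\bigl[\eta_{j,n}(e_l)\xi_{j,n}(e_m)-\EE\eta_{j,n}(e_l)\xi_{j,n}(e_m)\bigr],\ \Re\sum_{l\leq M}G_{jl,n}G_{jl,n}^*\Bigr).
\]
This converges in law to the same expression in $\xi_j,\eta_j$.

As $M\to\infty$, the second component of the $j$-th term of the limit tends to $J_j$ by Parseval's identity. The map $f\otimes f'\mapsto\eta_j(f)\xi_j(f')-\EE\eta_j(f)\xi_j(f')$ extends continuously to $L^2(\RR_+^2)$. In the explosive case it is the iterated integral with respect to $B_j$ and $B_j'$. In the critical case it is the iterated It\^o integral on indicators of rectangles contained in $\{x+s\leq1\}$, and hence on $H_{g_j}$. So the first component tends to $\Delta_j$. Letting $N\to\infty$ completes the proof.
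\proofend

\noindent{\bf Proof of Theorem \ref{info}.}
By Corollary \ref{scaling}, the inequality and the upper bound are Lemma \ref{detlemma} and \eqref{u1}, with $k=k_{\theta,T}$ and $m=0$. The lower bound follows from Lemma \ref{lower} for small $\eps$, and then for all $\eps\leq1$ by monotonicity.
\proofend

\noindent{\bf Proof of Theorem \ref{limits}.}
Part (i) follows from Corollary \ref{scaling} and Lemmas \ref{extraction} and \ref{convergence}.

We prove (iii) next. Let $\cK$ be the set of smooth real $k$ with compact support in $(0,1)$ and $\Gamma(k)=I_p$. We first show that every member of $\cL_p$ is a limit of laws of $\Psi(K_k)$, $k\in\cK$. It suffices to treat finite lists of profiles, since the tail of $\sum_j\Gamma(g_j)$ can be moved into $\Sigma$ at a vanishing cost.

Take $\sigma_{j,n}=1$ or $n^j$, and $\omega_{j,n}=0$ or $n^j\sigma_{j,n}$, according to the type of $g_j$. These frames are pairwise separated, because at most one profile is real critical. Put
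\[
 q_n:=\Sigma^{1/2}(f_{n,1},\dots,f_{n,p})^\top,\qquad
 f_{n,i}(u):=\frac1{u\sqrt n}\one_{\{\ee^{-in}<u\leq\ee^{-(i-1)n}\}}.
\]
Then $\Gamma(q_n)=\Sigma$ and $\beta(q_n)\to0$. So $k_n:=(q_n+\sum_jg_{j,n})\one_{[0,1]}$ decomposes into $\Sigma$ and $(g_j)$, and Lemma \ref{convergence} applies. The information matrices are bounded in $L^2$, so their means $\Gamma(k_n)$ tend to $I_p$. After smoothing and normalizing, we see that the distance from $k_n$ to $\cK$ tends to zero. Now \eqref{cont} gives the claim.

Choose a dense sequence $(k^{(n)})$ in $\cK$ in which each term is repeated infinitely often. Put $\varphi_n(t):=k^{(n)}(1-t)$ on $[0,1]$, and zero elsewhere. It is supported in some $[\eps_n,1]$ with $\eps_n>0$. Let $c_n:=2^{-n}/(1+\|\varphi_n'\|_{L^1})$ and
\[
 y(t):=\sum_{n\geq1}c_n\varphi_n(t/T_n).
\]
Here $T_0:=0$, and $T_n\geq n$ is chosen recursively so large that $\eps_nT_n>T_{n-1}$ and $\int_0^{T_{n-1}}|y|^2\leq c_n^2T_n/n$. Then $y$ is smooth and $y'$ is integrable. For $a_0:=0$ and $a(\dd t):=y'(t)\,\dd t$ we have $y_0=y$, and
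\[
 \bigl\|c_n^{-1}y(T_n(1-\cdot))\one_{[0,1]}-k^{(n)}\bigr\|^2\leq1/n .
\]
Hence $\|k_{0,T_n}-k^{(n)}\|\to0$, and (iii) follows from \eqref{cont}.

For (ii), the positivity of $J$ follows from (iii), Theorem \ref{info} and the portmanteau theorem. Fix $h$ and put $L_j:=\exp\{h^\top\Delta_j-\frac12h^\top J_jh\}$. For an explosive pair, $\EE L_j=1$ by conditioning, and the normal factor also has mean one. For a critical pair, split $[0,1]$ into finitely many intervals on each of which $\int\EE|h^\top G(1-t)|^2\,\dd t\leq\frac12$. By \eqref{exp}, Novikov's condition holds on each interval, so $\EE L_j=1$ again. Finally, Jensen's inequality gives
\[
 \prod_j\EE\sqrt{L_j}\geq\exp\Bigl\{-\frac14\sum_jh^\top(\EE J_j)h\Bigr\}>0 .
\]
By Kakutani's theorem on product martingales, $\EE\prod_jL_j=1$.
\proofend

\noindent{\bf Proof of Corollary \ref{criteria}.}
Let $k_n:=k_{\theta_n,T_n}$. The supremum in (i) equals $\beta(k_n)$. If it tends to zero, apply Lemma \ref{convergence} with $q_n=k_n$. If not, apply Lemma \ref{extraction} to a subsequence on which it is bounded away from zero. By \eqref{decomp}, some $g_j$ is nonzero. Then $\tr J_j$ is not constant, and by independence neither is $\tr J$. So LAN fails.

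The trace in (ii) equals $\int_{1-\rho}^1(u-1+\rho)|k_n(u)|^2\,\dd u$. Hence $k_n\to0$ in $L^2[\delta,1]$ for every $\delta>0$. By the last statement of Lemma \ref{extraction}, all critical profiles vanish. The remaining terms of \eqref{sum} have a mixed normal sum.
\proofend

\noindent{\bf Proof of Proposition \ref{heat}.}
Write $x$ and $y$ for $x_\theta$ and $y_\theta$ at $\theta=1$. By the method of steps, $0\leq x\leq1$. The function $y(t)=x(t-r)\one_{\{t\geq r\}}$ has Laplace transform $\widehat y(z)=((1+z)\ee^{rz}-1)^{-1}$, $\Re z>0$. The pair in the statement has the law of the elementary pair of $f_r(1-u)\one_{[0,1]}(u)$, where $f_r(t):=r\,y(r^3t)$.

For $j\in\ZZ$, let $\nu_j$ solve $r\nu_j+\arctan\nu_j=2\pi j$, so that $r\nu_j\to2\pi j$. Put $\omega_j:=r^3\nu_j$. For $\lambda>0$ and $z=\lambda r^{-3}+\ii\nu_j$,
\[
 (1+z)\ee^{rz}=\sqrt{1+\nu_j^2}\;\ee^{\lambda/r^2}(1+O(r^{-3})),
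\]
and therefore
\[
 \int_0^\infty\ee^{-(\lambda+\ii\omega_j)t}f_r(t)\,\dd t=r^{-2}\,\widehat y(z)\to\frac1{\lambda+2\pi^2j^2}.
\]
In $L^2(\RR_+,\ee^{-2t}\dd t)$, the functions $\psi_j(t):=\ee^{(\ii\omega_j-2\pi^2j^2)t}$ are asymptotically orthogonal. The last display shows that $\langle f_r,\psi_j\rangle\to(2+4\pi^2j^2)^{-1}=\langle\psi_j,\psi_j\rangle$.

Next, $\tilde x(t):=\ee^{-t/r^3}x(t)$ is the fundamental solution of $\tilde x'(t)=-\alpha\tilde x(t)+b\tilde x(t-r)$, where $\alpha:=1+r^{-3}$ and $b:=\ee^{-1/r^2}$. Put $l:=\sqrt{\alpha^2-b^2}\sim\sqrt2/r$. As in K\"uchler and Mensch \cite{KM}, the function $\varrho(t):=\int_0^\infty\tilde x(s)\tilde x(s+t)\,\dd s$ satisfies $\varrho'(t)=-\alpha\varrho(t)+b\varrho(r-t)$ on $(0,r)$, with $\varrho'(0+)=-\frac12$. Hence $\varrho''=l^2\varrho$, and
\[
 \varrho(0)=\frac{b\sinh(lr)-l}{2l\,(b\cosh(lr)-\alpha)}.
\]
It follows that
\[
 \langle f_r,f_r\rangle=\frac{b^2\varrho(0)}r\to\frac{\coth(1/\sqrt2)}{2\sqrt2}=\sum_{j\in\ZZ}\frac1{2+4\pi^2j^2}.
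\]
So the norm of $f_r-\sum_{|j|\leq N}\psi_j$ tends to zero as first $r\to\infty$ and then $N\to\infty$. This gives \eqref{decomp} with $q_n=0$, the frames $(1,\omega_j)$ and the critical profiles $\kappa_j\ee^{-2\pi^2j^2(1-u)}\one_{[0,1]}(u)$, $j\geq0$, where the type is real only for $j=0$. Lemma \ref{convergence} applies, and the resulting sum \eqref{sum} is the expansion of the stated limit in the Fourier modes of $v$.
\proofend

\noindent{\bf Proof of Theorem \ref{MLE}.}
By Lemma \ref{RN} and Corollary \ref{scaling}, Lemma \ref{upper} applies to $(\Delta_{\theta,T},J_{\theta,T})$ with $m=0$ and $M=p$. In view of \eqref{error}, it gives (ii) and the upper bound in (i). For the lower bound, let $x$ be large and choose $T$ in Lemma \ref{lower} with $c_p\ee^T=2x$. Then $\sqrt T\ee^{-T}\asymp\sqrt{\log x}/x$. Bounded values of $x$ are covered by monotonicity. Part (iii) follows from Theorem \ref{limits} and the continuous mapping theorem.
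\proofend

\noindent{\bf Proof of Proposition \ref{history}.}
Extend $X_0$ to a function $\chi$ on $\RR$ by $\chi(t):=X_0(0)\ee^{-t}$, $t>0$. For $t>0$ put
\[
 b_\theta(t):=\int\chi(t-s)\,a_\theta(\dd s)-\chi'(t),\qquad\mu(t):=\int\chi(t-s)\,a(\dd s).
\]
By Young's inequality, these functions belong to $L^2(\RR_+)$. The process $X-\chi$ solves \eqref{SDDE} with $\dd W$ replaced by $\dd W+b_\theta\,\dd t$. Hence
\[
 Y(t)=\mu(t)+\int_0^ty_\theta(t-s)\,(\dd W(s)+b_\theta(s)\,\dd s).
\]
By \eqref{Fisher} and continuity in $\theta$, we have $F_{\theta,T}\geq(T/T_0)F_{\theta,T_0}\geq cTI_p$ for $\theta\in\Theta$ and $T\geq T_0$, with some $c>0$. Therefore
\[
 \|F_{\theta,T}^{-1/2}\EE Y\|_{L^2[0,T]}\leq(cT)^{-1/2}\|\mu\|_{L^2}+\sqrt p\,\|b_\theta\|_{L^2}
\]
is bounded, and Lemmas \ref{detlemma} and \ref{upper} give (i).

For (ii), the same estimate shows that $\mu$ is negligible. Pass to a subsequence along which $\theta_n$ converges and $(k_{\theta_n,T_n})$ decomposes. The functions $b_n(s):=\sqrt{T_n}\,b_{\theta_n}(T_ns)$ are bounded in $L^2$, and $|b_n|\to0$ weakly. In the proof of Lemma \ref{convergence} we now have to add $Kb_n$ to $Y_K$, and $W(Kb_n)$ to $\cI_2(K)$. Then \eqref{cont} persists up to a constant factor. For $K=R_n'$ the added terms tend to zero, since $\|R_n'\|_\op\to0$. For $K=E_n$ they amount to adding $\int b_nU_{j,n}e_m$ to $\xi_{j,n}(e_m)$.

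Along a diagonal subsequence, $\int b_nU_{j,n}f\to\int\gamma_jf$ for all $j$ and all $f\in L^2(\RR_+)$, with $\sup_j\|\gamma_j\|_{L^2}<\infty$. For critical frames $\gamma_j=0$, because $|b_n|\to0$ weakly. This gives the stated limit. Its information matrix is positive definite by (i). The second condition in \eqref{LAQ} follows as in the proof of Theorem \ref{limits}, since $\sum_j\EE\tr J_j$ is still finite.
\proofend

\begin{thebibliography}{99}

\bibitem{BP15} Benke, J. M. and Pap, G. (2015). Asymptotic inference for a stochastic differential equation with uniformly distributed time delay. arXiv:1504.04521.

\bibitem{BP17} Benke, J. M. and Pap, G. (2017). One-parameter statistical model for linear stochastic differential equation with time delay. \emph{Statistics} {\bf 51}. arXiv:1510.04115.

\bibitem{BP21} Benke, J. M. and Pap, G. (2021). Nearly unstable family of stochastic processes given by stochastic differential equations with time delay. \emph{J. Statist. Plann. Inference} {\bf 211}. arXiv:1910.07816.

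\bibitem{BCS} Bercu, B., Coutin, L. and Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Process. Appl.} {\bf 122}, 3393--3424.

\bibitem{Bor} Borchardt, C. W. (1857). Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function. \emph{J. Reine Angew. Math.} {\bf 53}, 193--198.

\bibitem{CW01} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} {\bf 8}, 233--248.

\bibitem{CW88} Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} {\bf 16}, 367--401.

\bibitem{PKL} de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} {\bf 32}, 1902--1933.

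\bibitem{Doe} Doeblin, W. (1940). Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Math.} {\bf 9}, 71--96.

\bibitem{FTM} Faradonbeh, M. K. S., Tewari, A. and Michailidis, G. (2018). Finite time identification in unstable linear systems. \emph{Automatica} {\bf 96}. arXiv:1710.01852.

\bibitem{Ger} G\'erard, P. (1998). Description du d\'efaut de compacit\'e de l'injection de Sobolev. \emph{ESAIM Control Optim. Calc. Var.} {\bf 3}, 213--233.

\bibitem{GP} Giacomelli, G. and Politi, A. (1996). Relationship between delayed and spatially extended dynamical systems. \emph{Phys. Rev. Lett.} {\bf 76}, 2686--2689.

\bibitem{GK99} Gushchin, A. A. and K\"uchler, U. (1999). Asymptotic inference for a linear stochastic differential equation with time delay. \emph{Bernoulli} {\bf 5}, 1059--1098.

\bibitem{GK03} Gushchin, A. A. and K\"uchler, U. (2003). On parametric statistical models for stationary solutions of affine stochastic delay differential equations. \emph{Math. Methods Statist.} {\bf 12}, 31--61.

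\bibitem{Jan} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{Jeg} Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} {\bf 11}, 818--887.

\bibitem{Koz} Kozyreff, G. (2023). Multiple-scale analysis of the simplest large-delay differential equation. Preprint, Universit\'e libre de Bruxelles.

\bibitem{KM} K\"uchler, U. and Mensch, B. (1992). Langevin's stochastic differential equation extended by a time-delayed term. \emph{Stochastics Stochastics Rep.} {\bf 40}, 23--42.

\bibitem{LW} Lai, T. L. and Wei, C. Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} {\bf 13}, 1--23.

\bibitem{LY} Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

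\bibitem{LL} Lin, N. and Lototsky, S. V. (2012). Second-order continuous-time non-stationary Gaussian autoregression. arXiv:1206.1379.

\bibitem{LS} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem{NP} Nourdin, I. and Poly, G. (2012). Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} {\bf 17}, no.~36. Corrected version: arXiv:1205.2684.

\bibitem{Pel} Peller, V. V. (2003). \emph{Hankel Operators and Their Applications}. Springer.

\bibitem{PV} Peres, Y. and Vir\'ag, B. (2005). Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process. \emph{Acta Math.} {\bf 194}, 1--35.

\bibitem{PM07} Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} {\bf 136}, 115--130.

\bibitem{PM13} Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} {\bf 29}, 808--837.

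\bibitem{SR} Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{Proc. 36th ICML}. arXiv:1812.01251.

\bibitem{Sev} Sevastyanov, B. A. (1961). A class of limit distributions for quadratic forms of normal stochastic variables. \emph{Theory Probab. Appl.} {\bf 6}, 337--340.

\end{thebibliography}

\end{document}
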